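\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{suff}{Sufficiency Theorem}
\newtheorem*{nec}{Necessity Theorem}
\newtheorem*{win}{Window Theorem}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}}

\title{\LARGE\bf On the Worst-Case Price of Diversification\\ When Trading with a Common Execution Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the account value of a trader who holds $m\ge2$ assets with constant nonnegative feedback gains and whose orders are all executed $d\ge1$ stages late. Returns are arbitrary within known bounds. Without delay, a mixture of bankruptcy-proof strategies is bankruptcy-proof. With delay this is false, and we determine exactly how badly it can fail. Each gain is measured as a fraction $\beta_i$ of the largest gain which is safe for that asset alone. We give an explicit condition on $\beta$ which is necessary and sufficient for bankruptcy to be impossible under every choice of return bounds. For two assets it reads $\sqrt{\beta_1}+\sqrt{\beta_2}\le1$. The largest total $\sum_i\beta_i$ which is always safe is $(1-1/n)^{n-1}$, where $n=\min\{m,d+1\}$. The proof rests on a new positivity test for delay difference equations with nonnegative coefficients. We also show that, for given return bounds, deciding whether bankruptcy is impossible is coNP-hard even when $d=1$.
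\end{abstract}

\section{Introduction}

This paper belongs to the line of work which treats trading as a feedback control problem in a frictionless market. Its starting point is the delay equation of Hsieh, Barmish and Gubner~\cite{HBG}, see also~\cite{HBG2}, in which an order is sized at one stage and filled at the next. They ask which gains keep the account value positive along every admissible sequence of returns. For one asset, they give a sufficient threshold $\alpha_-$ and a necessary threshold $\alpha_+$. For several assets, they record a necessary condition and leave the theory to future work.

We ask a question which arises only for several assets: \emph{can a trader go bankrupt by spreading capital over strategies which are each bankruptcy-proof, and if so, by how much must the positions be reduced?} Without delay the question is empty, since the survival constraints are convex; e.g., see~\cite{Hsieh}. With delay, we find that diversification can cause bankruptcy, and we compute the exact reduction needed in the worst case.

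The closest mathematical work concerns nonoscillation of delay difference equations; e.g., see~\cite{EZ}, \cite{BB} and especially Karpuz~\cite{Karpuz}. Our problem calls for a stronger positivity test than the one in~\cite{Karpuz}. The two are compared in Section~II.

\head{Problem Formulation}
There are $m\ge2$ assets. A \emph{path} of returns $v_i(k)$, $k\ge0$, is \emph{admissible} if
\[
v_{\min,i}\le v_i(k)\le v_{\max,i},
\]
where the \emph{return bounds} satisfy $-1<v_{\min,i}<0<v_{\max,i}<\infty$. At each stage, the trader orders a holding of shares of asset $i$ currently worth $\alpha_i\ge0$ times the account value. The order is filled $d\ge1$ stages later. Hence the account value starts from
\[
X(0)=\cdots=X(d)=X_0>0
\]
and, for $k\ge d$, satisfies
\begin{equation}\label{state}
X(k+1)=X(k)-p(k)X(k-d)
\end{equation}
with
\begin{equation}\label{coef}
p(k)\doteq-\sum_{i=1}^m\alpha_iv_i(k)\prod_{j=k-d}^{k-1}(1+v_i(j)).
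\end{equation}
For $d=1$, this is the portfolio equation of~\cite{HBG}. Following that paper, we say that \emph{all-time positivity} holds if $X(k)>0$ for every $k$ and every admissible path. We also use \eqref{state} with other coefficient sequences $p$, always with the initial conditions above.

\head{A Motivating Example}
Take $d=1$ and the bounds $v_{\min}=-0.8$, $v_{\max}=0.9$ used in the simulations of~\cite{HBG}. For one asset, the gain $0.5$ is below $\alpha_-=1/1.9$ and is therefore safe. Now divide this gain equally between two such assets. Let both alternate between their bounds, with one rising when the other falls. Then
\[
p(k)=0.25\,(1.9\cdot0.8-0.2\cdot0.9)=0.335,
\]
and for $X_0=1$ the account values are
\[
1,\quad 1,\quad 0.665,\quad 0.33,\quad 0.107225,\quad -0.003325 .
\]
A fall shrinks the value of the pending order in the asset which fell, but not the pending orders in other assets. The assets can therefore inflict large losses in turn.

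\head{Plan for the Remainder of the Paper}
Section~II contains the main results. Four supporting lemmas are stated in Section~III, and the proofs follow in Section~IV. Section~V treats small returns and computational complexity. Section~VI concludes.

\section{Main Results}

To put the assets on a common scale, define the \emph{stand-alone limit} of asset $i$ by
\begin{equation}\label{abar}
\bar\alpha_i\doteq\max_{0\le r\le 1/(1+v_{\max,i})}
\frac{r^d\bigl(1-r(1+v_{\min,i})\bigr)}{|v_{\min,i}|}.
\end{equation}
Lemma~\ref{alone} confirms that this is the largest safe gain when asset $i$ is traded alone. For $d=1$, it equals the threshold $\alpha_+$ of~\cite{HBG}. Taking $r$ at its right endpoint for the lower bound, and dropping the second factor of the numerator for the upper bound, we obtain
\begin{equation}\label{sandwich}
1\le\bar\alpha_i(1+v_{\max,i})^d\le1/|v_{\min,i}|.
\end{equation}
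The \emph{normalized gains} are $\beta_i\doteq\alpha_i/\bar\alpha_i$, and we write $\beta(A)\doteq\sum_{i\in A}\beta_i$. The mixtures of safe one-asset strategies are exactly the gain vectors with $\sum_i\beta_i\le1$.

For a nonnegative vector $q$ of any length, let
\[
\Phi(q)\doteq\inf_{\lambda>0}\frac1\lambda\prod_j(1+\lambda q_j).
\]
This function is symmetric, nondecreasing in each entry and unaffected by zero entries, and $\Phi(tq)=t\Phi(q)$ for $t\ge0$. The example suggests dividing the assets into $d+1$ groups which fall in rotation. Accordingly, let
\[
\Psi_d(\beta)\doteq\max\,\Phi\bigl(\beta(A_0),\ldots,\beta(A_d)\bigr),
\]
where the maximum is over partitions of $\{1,\ldots,m\}$ into sets $A_0,\ldots,A_d$, some of which may be empty.

\begin{suff}
If $\Psi_d(\beta)\le1$, then for every choice of return bounds, all-time positivity holds with the gains $\alpha_i=\beta_i\bar\alpha_i$.
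\end{suff}

\head{Necessity of the Condition}
The next theorem shows that no other vector $\beta$ enjoys this guarantee.

\begin{nec}
Suppose $\Psi_d(\beta)>1$, and fix any upper bounds $v_{\max,i}>0$. Then there is an $\varepsilon>0$ such that all-time positivity fails for the gains $\alpha_i=\beta_i\bar\alpha_i$ whenever $v_{\min,i}<-1+\varepsilon$ for all~$i$.
\end{nec}

\head{The Price of Diversification}
For $n\ge2$, let
\[
c_n\doteq(1-1/n)^{n-1}.
\]
These constants decrease from $c_2=1/2$ and $c_3=4/9$ toward $1/e$. If $q$ has at most $n$ nonzero entries, with sum $\sigma>0$, then
\begin{equation}\label{phi}
\sigma\le\Phi(q)\le\sigma/c_n .
\end{equation}
The left inequality follows by expanding the product. It is an equality if there is one nonzero entry. It is strict if there are two, say $q_1$ and $q_2$, because then $\Phi(q)\ge\sigma+2\sqrt{q_1q_2}$. For the right inequality, the product is at most $(1+\lambda\sigma/n)^n$, and $\lambda^{-1}(1+\lambda\sigma/n)^n$ attains its minimum $\sigma/c_n$ at $\lambda=n/((n-1)\sigma)$. Equality holds for $n$ equal entries. This estimate is familiar from Gurvits's work on the capacity of polynomials~\cite{Gurvits}.

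\begin{corollary}\label{price}
Let $n=\min\{m,d+1\}$.

(a) For all return bounds, $\sum_i\beta_i\le c_n$ implies all-time positivity.

(b) The constant $c_n$ cannot be increased, even if all assets are required to have the same bounds.

(c) For all return bounds, all-time positivity implies $\sum_i\beta_i<1/c_{d+1}<e$.
\end{corollary}

Thus, in the one-step model of~\cite{HBG}, halving the gains makes every mixture of safe one-asset strategies safe, however many assets there are. No smaller reduction does so for all return bounds. Part~(c) shows that the test in~(a) is never conservative by more than a constant factor.

\head{Shape of the Safe Region}
Since $1+\lambda(a+b)\le(1+\lambda a)(1+\lambda b)$, splitting a group cannot decrease $\Phi$. Hence $\Psi_d(\beta)=\Phi(\beta)$ when $m\le d+1$, and the region no longer depends on the delay. For two assets and any $d$, it is the nonconvex set
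\[
\sqrt{\beta_1}+\sqrt{\beta_2}\le1 .
\]
More generally, the substitution $x_i=\lambda\beta_i/(1+\lambda\beta_i)$ identifies $\{\Phi\le1\}$ with the set of $\beta$ such that
\[
\beta_i\le x_i\prod_{j\ne i}(1-x_j),\qquad i=1,\ldots,m,
\]
for some $x\in[0,1]^m$. This set is known in information theory as the capacity region of the collision channel without feedback~\cite{MM}.

\head{A Local Test for Positivity}
The main ingredient of the Sufficiency Theorem is a result about the scalar equation~\eqref{state}.

\begin{win}
Suppose that, for every $k\ge d$, we have $0\le p(k)<1$ and
\[
\Phi\bigl(p(k),p(k+1),\ldots,p(k+d)\bigr)\le1 .
\]
Then the solution of \eqref{state} is positive for all $k$.
\end{win}

The expression $\Phi$ appears in the oscillation test of Karpuz~\cite{Karpuz}. His companion nonoscillation test requires a \emph{single} $\lambda$ such that $\prod_j(1+\lambda p(j))\le\lambda$ for all late windows of $d+1$ coefficients. In particular, it covers window sums at most $c_{d+1}$. The Window Theorem allows each window its own $\lambda$. We need this because a path may use different partitions at different times.

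For $d=1$, the hypothesis is $\sqrt{p(k)}+\sqrt{p(k+1)}\le1$, and the result is an elementary fact about chain sequences~\cite{Wall}. The new content is for $d\ge2$. For example, with $d=2$, the theorem applies to the periodic sequence with period
\[
\tfrac4{27},\ \tfrac4{27},\ \tfrac4{27},\ \tfrac3{32},\ \tfrac3{32},\ \tfrac9{32},\ \tfrac3{32},\ \tfrac3{32}.
\]
Here one window forces $\lambda=27/8$ and another forces $\lambda=32/9$.

\section{Preliminary Technical Results}

The first lemma is a standard comparison principle; e.g., see~\cite{BB} for results of this type.

\begin{lemma}[Comparison]\label{comp}
Suppose $y(k)\in[0,1)$ for $k\ge0$, and
\[
p(k)\le y(k)\prod_{j=k-d}^{k-1}(1-y(j))
\]
for $k\ge d$. Then the solution of \eqref{state} is positive. The coefficients $p(k)$ may have either sign.
\end{lemma}

The second lemma justifies the normalization. It uses the distinguished path of~\cite{HBG}, adapted to delay $d$. This path has $v_i(k)=v_{\max,i}$ for $k<d$ and $v_i(k)=v_{\min,i}$ for $k\ge d$.

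\begin{lemma}[Stand-Alone Limit]\label{alone}
(a) For every admissible path, there are numbers $w_i(k)\in[0,1)$ such that, for $k\ge d$,
\[
-\bar\alpha_iv_i(k)\!\prod_{j=k-d}^{k-1}\!(1+v_i(j))\le w_i(k)\!\prod_{j=k-d}^{k-1}\!(1-w_i(j)).
\]
Hence all-time positivity holds when asset $i$ is traded alone with $\alpha_i\le\bar\alpha_i$.

(b) If asset $i$ is traded alone with $\alpha_i>\bar\alpha_i$, then $X(k)\le0$ for some $k$ along its distinguished path.
\end{lemma}

For $d=1$, part~(b) is proved in~\cite{HBG}, and the last sentence of part~(a) is conjectured there. The one-asset threshold serves here only to fix the units. We prove it for completeness and do not count it among our contributions.

The third lemma is essentially the periodic case of the oscillation test in~\cite{Karpuz}.

\begin{lemma}[Periodic Coefficients]\label{per}
Suppose $p(k)\ge0$ has period $d+1$ for $k\ge d$, and $\Phi(p(d),\ldots,p(2d))>1$. Then the solution of \eqref{state} satisfies $X(k)<0$ for some $k$.
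\end{lemma}

The last lemma is the key to the Window Theorem. In its application, the $y_j$ are the fractional losses of the account over one window, and the $z_j$ are those over the preceding window.

\begin{lemma}[Saturated Window]\label{sat}
Let $n\ge2$. Suppose $y_1,\ldots,y_n\ge0$ have sum one, and $z_2,\ldots,z_n\in[0,1)$ satisfy
\begin{equation}\label{tails}
\sum_{j=i}^nz_j\le\sum_{j=i}^ny_j,\qquad i=2,\ldots,n.
\end{equation}
Then $\Phi(q)\ge1$ for the vector with entries
\[
q_j\doteq y_j\prod_{i<j}(1-y_i)\prod_{i>j}(1-z_i).
\]
\end{lemma}

\section{Proofs of Preliminary and Main Results}

\head{Proof of Lemma~\ref{comp}}
We show by induction that $X(k+1)\ge(1-y(k))X(k)>0$. This is clear for $k<d$. For $k\ge d$, the induction hypothesis gives $X(k-d)>0$ and
\[
X(k-d)\prod_{j=k-d}^{k-1}(1-y(j))\le X(k).
\]
Hence $p(k)X(k-d)\le y(k)X(k)$, which completes the step. \hfill$\square$

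\head{Proof of Lemma~\ref{alone}}
We drop the index $i$. For part~(a), let $r$ attain the maximum in \eqref{abar}. Then $r>0$, so
\[
w(k)\doteq1-r(1+v(k))\in[0,1).
\]
Both sides of the inequality $-\bar\alpha v(k)\le r^dw(k)$ are affine in $v(k)$. They are equal at $v_{\min}$. At $v_{\max}$, the left side is negative and the right side is nonnegative. So the inequality holds for all admissible $v(k)$. Multiplying it by $\prod_{j=k-d}^{k-1}(1+v(j))$ gives the stated bound, and Lemma~\ref{comp} gives positivity.

For part~(b), suppose $X$ stays positive along the distinguished path. Let
\[
\rho(k)\doteq\frac{X(k+1)}{(1+v(k))X(k)}>0 .
\]
For $k<d$, we have $\rho(k)=\rho_0\doteq1/(1+v_{\max})$. For $k\ge d$, the state equation becomes
\begin{equation}\label{rho}
\alpha|v_{\min}|=\bigl(1-(1+v_{\min})\rho(k)\bigr)\prod_{j=k-d}^{k-1}\rho(j).
\end{equation}
Since $\alpha>\bar\alpha$, the case $k=d$ gives $\rho(d)<\rho_0$. If $\rho$ is nonincreasing up to stage $k\ge d$, then the product in \eqref{rho} does not increase when $k$ is replaced by $k+1$. This forces $\rho(k+1)\le\rho(k)$. Thus $\rho(k)$ converges to a limit in $[0,\rho_0]$. Passing to the limit in \eqref{rho} gives $\alpha\le\bar\alpha$, a contradiction. \hfill$\square$

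\head{Proof of Lemma~\ref{per}}
Let $\phi>1$ be the common value of $\Phi$ on all windows. If a period has only one nonzero coefficient, that coefficient equals $\phi$, and its first occurrence produces the value $(1-\phi)X_0<0$. So assume that a period has at least two nonzero coefficients.

Suppose $X$ stays positive, and set $\lambda(k)\doteq X(k-d)/X(k+1)$ for $k\ge d$. By \eqref{state}, $X(k)/X(k+1)=1+p(k)\lambda(k)$. Hence, for $k\ge2d$,
\begin{equation}\label{lam}
\lambda(k)=\prod_{j=k-d}^{k}\bigl(1+p(j)\lambda(j)\bigr)\ge\phi\min_{k-d\le j\le k}\lambda(j).
\end{equation}
The minimum cannot occur at $j=k$. Therefore $\mu(k)\doteq\min_{k-d\le j<k}\lambda(j)$ is nondecreasing and satisfies $\mu(k+d)\ge\phi\mu(k)$. It follows that $\lambda(k)\to\infty$.

On the other hand, there are arbitrarily large indices $j<k\le j+d$ with $p(j)p(k)>0$. For these, the product in \eqref{lam} gives $1\ge p(j)p(k)\lambda(j)$. Since $p$ takes finitely many values, this is a contradiction.

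Thus there is a first $N$ with $X(N)\le0$. At least one of $p(N),\ldots,p(N+d-1)$ is positive, so
\[
X(N+d)=X(N)-\sum_{j=N}^{N+d-1}p(j)X(j-d)<0. \quad\square
\]

\head{Proof of Lemma~\ref{sat}}
If some $y_j=1$, then the other $y_i$ vanish, and \eqref{tails} gives $z_i=0$ for $i>j$. Then $q_j=1$ and we are done. So assume that all $y_j<1$. Put
\[
\ell(x)\doteq-\log(1-x),\quad s_i\doteq\sum_{j<i}y_j,\quad T_i\doteq1-s_i .
\]

\emph{Step 1: A lower bound for $\Phi$.}
Write $q_j=y_jg_j$, where $g_j\doteq\prod_{i<j}(1-y_i)\prod_{i>j}(1-z_i)>0$. The number $1+\lambda q_j$ is the average of $1/(1-y_j)$ and $\lambda g_j$ with weights $1-y_j$ and $y_j$. By concavity of the logarithm,
\[
\log(1+\lambda q_j)\ge(1-y_j)\ell(y_j)+y_j\log\lambda+y_j\log g_j .
\]
Sum over $j$. The coefficient of $\log\lambda$ is one. The coefficient of $\ell(y_i)$ is $1-y_i-\sum_{j>i}y_j=s_i$, and that of $\ell(z_i)$ is $-s_i$. Hence
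\begin{equation}\label{logphi}
\log\Phi(q)\ge\sum_{i\in I}s_i\ell(y_i)-\sum_{i\in I}s_i\ell(z_i),
\end{equation}
where $I\doteq\{i:s_i>0\}$. Since $s_1=0$ and $s_n=1-y_n>0$, we have $I=\{i_0,\ldots,n\}$ for some $i_0\ge2$. It remains to show that the right side of \eqref{logphi} is nonnegative.

\emph{Step 2: Reduction to vertices.}
Keep $y$ fixed. Let $P$ be the polytope of nonnegative vectors $(z_i)_{i\in I}$ whose tail sums $Z_i\doteq\sum_{j\ge i}z_j$ satisfy $Z_i\le T_i$ for $i\in I$. It contains the given $z$, and all coordinates on it are at most $T_{i_0}<1$. The function $\sum_{i\in I}s_i\ell(z_i)$ is convex on $P$, so we may assume that $z$ is a vertex.

At a vertex, $z_i>0$ implies $Z_i=T_i$. To see this, suppose $z_i>0$ and $Z_i<T_i$. Let $h<i$ be the largest index in $I$ with $z_h>0$. Move a small amount, in either direction, between $z_h$ and $z_i$. If there is no such $h$, change $z_i$ alone. Every tail sum $Z_l$ affected by this move had $Z_l=Z_i<T_i\le T_l$. So both perturbed points lie in $P$, which is impossible at a vertex.

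Let $i_1<\cdots<i_r$ be the support of the vertex, and set $i_{r+1}=n+1$ and $T_{n+1}=0$. Then
\[
z_{i_a}=T_{i_a}-T_{i_{a+1}}=y_{i_a}+\cdots+y_{i_{a+1}-1}.
\]
These blocks of indices are disjoint. It therefore suffices to prove that, for $i\in I$ and $i\le j\le n$,
\begin{equation}\label{block}
s_i\,\ell(y_i+\cdots+y_j)\le\sum_{l=i}^js_l\,\ell(y_l).
\end{equation}

\emph{Step 3: The block inequality.}
If $s>0$, $a,b\ge0$ and $s+a+b\le1$, then
\begin{align*}
s\bigl[\ell(a+b)-\ell(a)-\ell(b)\bigr]
&=s\log\Bigl(1+\frac{ab}{1-a-b}\Bigr)\\
&\le ab\le a\,\ell(b).
\end{align*}
That is, $s\ell(a+b)\le s\ell(a)+(s+a)\ell(b)$. Take $s=s_i$, $a=y_i+\cdots+y_{j-1}$ and $b=y_j$, so that $s+a=s_j$. Then \eqref{block} follows by induction on $j$. \hfill$\square$

\head{Proof of Window Theorem}
Set $p(k)=0$ for $k<d$. By monotonicity of $\Phi$, every window of the extended sequence still has $\Phi\le1$. For $t\in[0,1]$, let $X_t$ solve \eqref{state} with coefficients $tp(k)$. Whenever $X_t(0),\ldots,X_t(k)$ are positive, define
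\[
y_t(k)\doteq1-\frac{X_t(k+1)}{X_t(k)}\ge0 ,
\]
and put $y_t(k)=0$ for $k<0$. The state equation then reads
\begin{equation}\label{riccati}
tp(k)=y_t(k)\prod_{j=k-d}^{k-1}(1-y_t(j)).
\end{equation}

We claim that, for all $k\ge0$ and all $t\in[0,1)$, the values $X_t(0),\ldots,X_t(k+1)$ are positive and
\[
W_t(k)\doteq\sum_{j=k-d}^ky_t(j)<1 .
\]
This is clear for $k<d$. Let $k\ge d$, and assume the claim for smaller indices. Then $W_t(k)$ is defined and continuous for $t\in[0,1)$, and $W_0(k)=0$. If the bound fails, there is a $t\in(0,1)$ with $W_t(k)=1$. With $n=d+1$, set
\[
y_j=y_t(k-n+j),\qquad z_j=y_t(k-2n+j).
\]
The $y_j$ sum to one. For $i=2,\ldots,n$, the induction hypothesis gives
\[
\sum_{j\ge i}z_j+\sum_{j<i}y_j=W_t(k-n+i-1)<1,
\]
so $z_i<1$ and \eqref{tails} holds. By \eqref{riccati}, the vector $q$ of Lemma~\ref{sat} is $(tp(k-d),\ldots,tp(k))$. That lemma yields $1\le\Phi(q)\le t$, a contradiction. Hence $W_t(k)<1$. In particular $y_t(k)<1$, so $X_t(k+1)>0$, and the claim is proved.

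Finally, suppose that $X_1(0),\ldots,X_1(k)$ are positive and $X_1(k+1)\le0$, so that $y_1(k)\ge1$. Letting $t\to1$ in the claim gives $W_1(k)\le1$. Thus $y_1(k)=1$ and the other terms of $W_1(k)$ vanish. Then \eqref{riccati} gives $p(k)=1$, contrary to assumption. \hfill$\square$

\head{Proof of Sufficiency Theorem}
If at most one $\beta_i$ is nonzero, then $\beta_i\le1$ and Lemma~\ref{alone}(a) applies. Otherwise, some partition has two groups of positive weight, and the strict case of \eqref{phi} gives $\sum_i\beta_i<\Psi_d(\beta)\le1$.

For an arbitrary array $w$ with entries $w_i(k)\in[0,1]$, let $\widehat X(w,k)$ solve \eqref{state} with coefficients
\[
\hat p(w,k)\doteq\sum_{i=1}^m\beta_iw_i(k)\prod_{j=k-d}^{k-1}(1-w_i(j)).
\]
We first show that $\widehat X(w,k)>0$ for all $w$ and $k$.

Suppose all entries of $w$ are $0$ or $1$. Then $\hat p(w,k)=\beta(B_k)<1$, where $B_k$ is the set of $i$ with
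\[
w_i(k)=1,\qquad w_i(k-d)=\cdots=w_i(k-1)=0 .
\]
The sets $B_k,\ldots,B_{k+d}$ are pairwise disjoint, so they can be enlarged to a partition. Hence every window of $\hat p$ has $\Phi\le\Psi_d(\beta)\le1$, and the Window Theorem gives $\widehat X(w,k)>0$.

For general $w$, we apply the extreme-path argument of~\cite{HBG} to $w$ in place of the returns. By induction, $\widehat X(w,k)$ depends only on the entries at stages before $k$, and it is affine in each entry separately. Indeed, $\hat p(w,k)$ is affine in each entry and involves only stages $k-d,\ldots,k$, while $\widehat X(w,k-d)$ involves only earlier stages. Such a function attains its minimum over a cube at a vertex. Therefore $\widehat X(w,k)>0$ for all $w$.

Now fix an admissible path, and take $w$ from Lemma~\ref{alone}(a). Multiplying its inequalities by $\beta_i$ and summing gives $p(k)\le\hat p(w,k)$. The sequence $\widehat X(w,k)$ is positive and nonincreasing, so
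\[
y(k)\doteq1-\widehat X(w,k+1)/\widehat X(w,k)\in[0,1).
\]
Moreover, $\hat p(w,k)=y(k)\prod_{j=k-d}^{k-1}(1-y(j))$ for $k\ge d$. Lemma~\ref{comp} now shows that $X(k)>0$ for all $k$. \hfill$\square$

\head{Proof of Necessity Theorem}
Choose a partition with $\Phi(\beta(A_0),\ldots,\beta(A_d))>1$. For $i\in A_j$, let $v_i(k)=v_{\min,i}$ when $k\equiv j\pmod{d+1}$, and let $v_i(k)=v_{\max,i}$ otherwise.

Consider a stage $k\ge d$ with $k\equiv j$. The assets in $A_j$ rose at each of the previous $d$ stages, and every other asset fell exactly once in that time. Thus
\begin{align*}
p(k)={}&\sum_{i\in A_j}\alpha_i|v_{\min,i}|(1+v_{\max,i})^d\\
&-\sum_{i\notin A_j}\alpha_iv_{\max,i}(1+v_{\max,i})^{d-1}(1+v_{\min,i}).
\end{align*}
Let all $v_{\min,i}\to-1$ with $\beta$ fixed. By \eqref{sandwich}, $\alpha_i\to\beta_i(1+v_{\max,i})^{-d}$, so $p(k)\to\beta(A_j)$. By Lemma~\ref{per}, the solution with these limiting coefficients is strictly negative at some stage $N$. Since $X(N)$ is a polynomial in finitely many coefficients, it is also negative when all $v_{\min,i}$ are close enough to $-1$. \hfill$\square$

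\head{Proof of Corollary~\ref{price}}
A partition has at most $n$ nonempty groups, so \eqref{phi} gives $\Psi_d(\beta)\le\sum_i\beta_i/c_n$. This proves~(a).

For~(b), let $c>c_n$. Take $\beta_1=\cdots=\beta_n=c/n$ and all other $\beta_i=0$. Then $\Psi_d(\beta)=c/c_n>1$, and the Necessity Theorem can be applied with identical bounds.

For~(c), let $p_i^*(k)$ be the coefficients obtained by trading asset $i$ alone, with gain $\bar\alpha_i$, along its distinguished path. They are positive and nonincreasing for $k\ge d$. So their largest window sum is $\sigma_i\doteq\sum_{k=d}^{2d}p_i^*(k)$.

If $\sigma_i<c_{d+1}$, then for some $t>1$ all window sums of $tp_i^*$ are at most $c_{d+1}$. By \eqref{phi} and the Window Theorem, the gain $t\bar\alpha_i$ would survive the distinguished path, contrary to Lemma~\ref{alone}(b). Hence $\sigma_i\ge c_{d+1}$. When all assets follow their distinguished paths,
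\[
X(2d+1)=X_0\Bigl(1-\sum_i\beta_i\sigma_i\Bigr),
\]
and positivity of this value gives~(c). \hfill$\square$

\section{Small Returns and Computational Complexity}

The Necessity Theorem uses falls of nearly $100\%$ in one stage. When the delay is long, such a fall can be replaced by many small ones.

\begin{theorem}[Small Returns]\label{small}
Fix any lower bounds $v_{\min,i}\in(-1,0)$. The gains $\alpha_i=\beta_i\bar\alpha_i$ give all-time positivity for every delay $d$ and all upper bounds $v_{\max,i}>0$ if and only if $\Phi(\beta)\le1$.
\end{theorem}

\head{Proof}
Since $\Psi_d(\beta)\le\Phi(\beta)$, the condition is sufficient. Suppose $\Phi(\beta)>1$, and choose $t\in(0,1)$ with $t^2\Phi(\beta)>1$. Choose an integer $M$ with $1-(1+v_{\min,i})^M\ge t$ for all $i$, and let $d=(2m-1)M$. Take upper bounds so small that $(1+v_{\max,i})^{-d}\ge t$. By \eqref{sandwich},
\[
q_i\doteq\alpha_i\bigl(1-(1+v_{\min,i})^M\bigr)\ge t^2\beta_i ,
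\]
so $\Phi(q)>1$.

Let round $j$ consist of the stages $2jM\le k<2(j+1)M$. For $j\ge m$, let the asset $i\equiv j\pmod m$ have return $v_{\min,i}$ throughout the first half of round $j$. Let all other returns be zero, and put $\xi(j)\doteq X(2jM)$.

If $k$ is in the first half of round $j\ge m$, then $k-d$ is in the second half of round $j-m$. Hence $X(k-d)=\xi(j-m+1)$ and
\[
p(k)=\alpha_i|v_{\min,i}|(1+v_{\min,i})^{k-2jM}.
\]
Summing over the round gives
\[
\xi(j+1)=\xi(j)-q_i\,\xi(j-m+1),
\]
with $\xi(1)=\cdots=\xi(m)=X_0$. After a shift of index, this is \eqref{state} with delay $m-1$ and coefficients of period $m$. By Lemma~\ref{per}, some $\xi(j)$ is negative. \hfill$\square$

\head{Deciding Positivity for Given Bounds}
For one particular choice of bounds, the safe set can be larger than $\{\Psi_d\le1\}$. The next result shows that it has no polynomial-time membership test in general, unless $\mathrm P=\mathrm{NP}$.

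\begin{theorem}[Complexity]\label{hard}
Given $m$ and rational gains and bounds, written in binary, it is coNP-hard to decide whether all-time positivity holds. This remains true when $d=1$ and all assets have the same bounds.
\end{theorem}

\head{Proof}
Given positive integers $a_1,\ldots,a_m$ with even sum $2T$, it is NP-complete to decide whether they can be split into two groups of sum $T$; see~\cite{Karp}. Put
\[
\delta\doteq1-\frac1{8T^2},\qquad c\doteq\Bigl(1-\frac1{4T^2}\Bigr)^{-1}.
\]
Take $d=1$, $v_{\min,i}=-\delta$ and $v_{\max,i}=1$. Then each stand-alone limit equals $\bar\alpha=(1+\delta)/(4\delta)\ge1/2$. Let $\beta_i=ca_i/(4T)$. The resulting gains are rational and have polynomial length.

If there is no equal split, the group sums of any partition are $T\pm h$ with $h\ge1$. Since $\Phi(q_1,q_2)=(\sqrt{q_1}+\sqrt{q_2})^2$,
\[
\Psi_1(\beta)\le\frac c2\Bigl(1+\sqrt{1-T^{-2}}\Bigr)\le c\Bigl(1-\frac1{4T^2}\Bigr)=1 .
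\]
All-time positivity then holds by the Sufficiency Theorem.

If there is an equal split, let the two groups alternate between the bounds in opposite phase. Then, for all $k\ge1$,
\[
p(k)=\frac{c\bar\alpha}4(3\delta-1)\ge\frac c4\Bigl(1-\frac3{16T^2}\Bigr)>\frac14 .
\]
Every window has $\Phi=4p(k)>1$, so positivity fails by Lemma~\ref{per}. \hfill$\square$

\section{Conclusion and Future Work}

We have shown that, under a common execution delay, a mixture of bankruptcy-proof long positions need not be bankruptcy-proof. The normalized gains which are safe for all return bounds are exactly those with $\Psi_d(\beta)\le1$. In the worst case, diversification reduces the allowable total by the factor $(1-1/n)^{n-1}$, where $n=\min\{m,d+1\}$.

Two problems seem worth pursuing. The first concerns unequal delays, for which no factor independent of the delays can exist. To see this, give two assets the delays $1$ and $D$, and fix $\beta_1,\beta_2>0$. Take both lower bounds equal to $-1/2$, with $v_{\max,1}=1$ and $v_{\max,2}=1/D$, so that $\alpha_2\ge\beta_2/e$ by \eqref{sandwich}. Let the first asset halve at every stage, and let the second stay constant until it halves at stage $D$. If the account survives to that stage, then
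\[
X(D+1)\le X_0\bigl(e^{-(D-1)\alpha_1/4}-\beta_2/(2e)\bigr),
\]
which is negative for large $D$. We do not know how the best factor depends on the set of delays.

The second problem is approximation for given bounds. Corollary~\ref{price} locates the boundary of the safe set along every ray to within a factor $e^2$, and to within a factor $4$ when $d=1$. Theorem~\ref{hard} concerns only exact decisions. It would be of interest to know whether the boundary can be approximated to any fixed accuracy in polynomial time.

\end{document}
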